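\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\bR{{\mathbb R}}

\begin{document}

\title{Bounding the core of games on distributive lattices without extremal rays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the feasible coalitions of a game are the downsets of a partial
order of height $h$ on the players. Grabisch showed that exactly $h$ of the core
inequalities must be turned into equalities to obtain a bounded set for every
game, and gave an algorithm which finds them, using the smallest possible
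coalition at each step. His proof depends on Tomizawa's description of the
extremal rays of the core. We give a short proof which bounds each payoff
directly and uses no result on polyhedra. Tomizawa's theorem follows as a
corollary. For nested collections of equalities which bound the core, we also
give an elementary proof that the restricted core lies in the restricted Weber
set. Two examples mark the limits of these results: the coalitions found by the
algorithm need not be smallest in a global sense, and the description of the
rays does not extend to regular set systems.
\end{abstract}

\section{Introduction}
When some coalitions of a cooperative game cannot form, the core is defined by
fewer inequalities and may contain arbitrarily large payoffs (see the survey
\cite{gra13}). The basic instance is that of games with precedence constraints
\cite{fake92}, where the players are partially ordered and the feasible
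coalitions are the downsets. For these games, Grabisch and Xie \cite{grxi11}
obtained a bounded part of the core by requiring certain coalitions to receive
exactly their worth. This leads to the question: \emph{how many such coalitions
are needed, and which ones should be taken?}

The answer is the main theorem of Grabisch \cite[Lemma~2 and Theorem~2]{gra11}.
The number needed is the height of the order, and suitable coalitions are
produced by an algorithm working level by level. The proof passes from the core
to its recession cone, takes the list of extremal rays of this cone from a
theorem of Tomizawa \cite{tom83} (see also Derks and Gilles \cite{degi95} and
\cite[Theorem~3.26]{fuj05}), and determines which equalities remove which rays.
The essential difficulty, namely that no direction of unboundedness has been
overlooked, lies in the quoted theorem. Grabisch and Sudh\"olter
\cite{grsu12,grsu14} later studied all bounded faces of the core. As far as we
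know, their treatment also starts from the generators of the cone. Another
possible route is the theory of faces of base polyhedra \cite{fuj05}.

We show that none of this is needed. For a player $i$, let $T_i$ be the union of
the chosen coalitions which do not contain $i$. The payoff of $T_i$ is bounded
from above, and if $T_i\cup\{i\}$ is feasible, its payoff is bounded from below.
Subtracting gives a lower bound on the payoff of $i$. Since the total payoff is
fixed, lower bounds for all players give boundedness.

Let us say what is borrowed. The criterion of Lemma~\ref{lem:sep} is known: it
follows from Theorem~1 and Lemma~1 of \cite{gra11}. Our estimate for a union is
a form of the classical argument that tight sets of a convex game are closed
under union \cite{sha71,fuj05}. What we contribute is the proof of the criterion
through the sets $T_i$. For the inclusion in the Weber set, \cite{gra11} adapts
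the separation argument of Derks \cite{der92}. We return instead to the idea of
Weber's original induction \cite{web88}, which is to move to the boundary, where
one more coalition is tight. Running this induction on chains of coalitions
avoids subgames, separating hyperplanes and summation by parts.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:dist} proves the
main theorem, discusses the meaning of optimality, and treats the Weber set. The
proof of the main theorem consists of Lemma~\ref{lem:sep} and
Theorem~\ref{th:main} only. Section~\ref{sec:reg} explains why we do not
extend the results to regular set systems. Statements of \cite{gra11} are
numbered as in its arXiv version. Braces and commas are dropped for small sets,
as in $S\cup i$ or $125$.

\section{Preliminaries}\label{sec:prel}
\subsection{Games and restricted cores}
Let $N=\{1,\ldots,n\}$, and let $\cF\subseteq 2^N$ contain $\emptyset$ and $N$.
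The members of $\cF$ are called \emph{feasible}. A \emph{game} is a map
$v:\cF\to\bR$ with $v(\emptyset)=0$. For $x\in\bR^N$ we put
$x(S):=\sum_{i\in S}x_i$, and $1_i$ is the $i$th unit vector. The \emph{core} of
$v$, and its \emph{restricted core} with respect to a collection
$\cN\subseteq\cF$, are
\begin{align*}
\cC(v)&:=\{x\in\bR^N\mid x(N)=v(N),\ x(S)\geq v(S)\text{ for all }S\in\cF\},\\
\cC_\cN(v)&:=\{x\in\cC(v)\mid x(S)=v(S)\text{ for all }S\in\cN\}.
\end{align*}
The collection $\cN$ is \emph{normal} if $\cC_\cN(v)$ is bounded (possibly
empty) for every game $v$. It is \emph{nested} if it is a chain for inclusion.
For the zero game, $\cC(0)$ and $\cC_\cN(0)$ are cones.

\subsection{Posets and levels}
Let $\leq$ be a partial order on $N$. We write $j\prec i$, and speak of a
\emph{covering pair}, if $j<i$ and no player lies strictly between them. A
\emph{downset} is a set which contains every player below one of its members,
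and ${\downarrow}M$ is the smallest downset containing $M$. The family $\cO(N)$
of downsets is closed under union and intersection. These families are the
distributive lattices of height $n$ considered in \cite{gra11}.

A chain $i_0<\cdots<i_p$ has \emph{length} $p$. The \emph{height} $h$ of $N$ is
the greatest length of a chain. The \emph{level} $L_k$, for $1\leq k\leq h+1$,
is the set of minimal elements of $N\setminus(L_1\cup\cdots\cup L_{k-1})$. The
levels partition $N$, and if $j<i$ then $i$ lies in a higher level than $j$.

\section{Case of distributive lattices}\label{sec:dist}
In this section $\cF=\cO(N)$.

\subsection{Normal collections}
A set $S$ \emph{separates} a pair $j\prec i$ if $j\in S$ and $i\notin S$. A
downset containing $i$ also contains $j$. Hence, for $S\in\cF$,
\begin{equation}\label{eq:ray}
(1_j-1_i)(S)=
\begin{cases}
1 & \text{if $S$ separates $j\prec i$},\\
0 & \text{otherwise}.
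\end{cases}
\end{equation}

\begin{lemma}\label{lem:sep}
For $\cN\subseteq\cO(N)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cN$ is normal;
\item[(b)] $\cC_\cN(0)=\{0\}$;
\item[(c)] every covering pair is separated by a member of $\cN$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a)$\Rightarrow$(b). A bounded cone is $\{0\}$.

(b)$\Rightarrow$(c). If no member of $\cN$ separates $j\prec i$, then
$1_j-1_i\in\cC_\cN(0)$ by \eqref{eq:ray}.

(c)$\Rightarrow$(a). For $i\in N$, put
\[
T_i:=\bigcup\{S\in\cN\mid i\notin S\}.
\]
This downset contains every $j\prec i$, and therefore every $j<i$. So
$T_i\cup i$ is feasible.

Let $x\in\cC_\cN(v)$ and $m:=\max_{S\in\cF}|v(S)|$. For $T\in\cF$ and $S\in\cN$,
\[
x(T\cup S)=x(T)+v(S)-x(T\cap S)\leq x(T)+2m.
\]
Building $T_i$ from $\emptyset$ one set at a time, we get $x(T_i)\leq 2|\cN|m$.
Hence
\[
x_i=x(T_i\cup i)-x(T_i)\geq -(2|\cN|+1)m.
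\]
All coordinates are bounded from below and their sum is $v(N)$, so they are also
bounded from above.
\end{proof}

We recall {\sc Algo 1} of \cite{gra11}. It starts with $M=N$ and repeats the
following round.
\begin{quote}
Delete from $M$ the elements which are both minimal and maximal in $M$, and stop
if nothing is left. Otherwise, output the downset of $N$ generated by the
minimal elements of $M$, and delete these elements from $M$.
\end{quote}

\begin{theorem}[Grabisch]\label{th:main}
Let $\cF=\cO(N)$, where $(N,\leq)$ has height $h$.
\begin{enumerate}
\item[(i)] Every normal collection has at least $h$ members.
\item[(ii)] {\sc Algo 1} outputs exactly $h$ sets $N_1,\ldots,N_h$, and they
form a normal collection.
\item[(iii)] Each round outputs the smallest possible set, in the following
sense. For $k\leq h$, the pairs $j\prec i$ with $j\in L_k$ are separated by none
of $N_1,\ldots,N_{k-1}$. The set $N_k$ separates all of them, and it is
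contained in every feasible set which does so.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) A downset meets a longest chain $i_0\prec\cdots\prec i_h$ in an initial
segment, so it separates at most one of the $h$ covering pairs of this chain.
Apply Lemma~\ref{lem:sep}.

(ii) Let $M_k$ be the set of elements of $L_k$ which are not maximal in $N$. A
longest chain meets every level, so $M_k\neq\emptyset$ exactly when $k\leq h$.
In total, a round deletes the elements which were minimal at its start. Thus
round $k$ starts with $M=L_k\cup\cdots\cup L_{h+1}$, and an element of this set
is maximal in $M$ if and only if it is maximal in $N$. The outputs are therefore
$N_k={\downarrow}M_k$ for $k=1,\ldots,h$, and
\begin{equation}\label{eq:between}
M_k\subseteq N_k\subseteq L_1\cup\cdots\cup L_k.
\end{equation}
If $j\prec i$ and $j\in L_k$, then $j\in M_k$ and $i$ lies in a higher level, so
$N_k$ separates the pair. By Lemma~\ref{lem:sep}, the collection is normal.

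(iii) By \eqref{eq:between}, the earlier sets do not meet $L_k$, and we have
just seen that $N_k$ separates all the pairs in question. Each element of $M_k$
is the lower end of such a pair. Hence a downset separating all of them contains
$M_k$, and so it contains $N_k$.
\end{proof}

Part (iii) is the minimality established by the proof in \cite{gra11}. The
wording used there might also suggest that no output set can be reduced without
losing normality. This stronger statement is false.

\begin{example}\label{ex:min}
Take seven players, with covering pairs
\[
1\prec2\prec3\prec4,\qquad 5\prec6\prec7,\qquad 5\prec3.
\]
The levels are $15$, $26$, $37$ and $4$, and {\sc Algo 1} outputs $15$, $1256$
and $1235$. The collection stays normal when $15$ is replaced by $1$. Indeed,
$1$ separates $1\prec2$, the set $1256$ separates $2\prec3$, $5\prec3$ and
$6\prec7$, and $1235$ separates $3\prec4$ and $5\prec6$.
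\end{example}

A global optimum does exist, and is found by removing maximal elements instead
of minimal ones. To our recollection this collection also appears in
\cite{grsu14}, and we do not claim it as new. Let $d(i)$ be the greatest length
of a chain with least element $i$, and put $D_k:=\{i\in N\mid d(i)\geq k\}$.

\begin{corollary}
The sets $D_1,\ldots,D_h$ form a nested normal collection in $\cO(N)$. Among all
normal collections $\cN$, it minimizes both $|\cN|$ and $\sum_{S\in\cN}|S|$. In
particular, none of its members can be replaced by a smaller set.
\end{corollary}
\begin{proof}
If $j<i$ then $d(j)>d(i)$. So the $D_k$ are nested downsets, and $D_{d(j)}$
separates any pair $j\prec i$. Player $i$ belongs to exactly $d(i)$ of them. In
any normal collection, the covering pairs of a longest chain starting at $i$
require $d(i)$ distinct separating sets, all of which contain $i$. Summing over
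$i$ gives the claim on total size. The claim on $|\cN|$ is
Theorem~\ref{th:main}(i).
\end{proof}

The theorem on which the earlier proof rests can now be deduced.

\begin{corollary}[Tomizawa]\label{cor:tom}
For $\cF=\cO(N)$, the extremal rays of $\cC(0)$ are exactly those spanned by the
vectors $1_j-1_i$ with $j\prec i$.
\end{corollary}
\begin{proof}
These vectors lie in $\cC(0)$ by \eqref{eq:ray}. Let $x\neq0$ span an extremal
ray, and put $\cZ:=\{S\in\cF\mid x(S)=0\}$. Since $x\in\cC_\cZ(0)$,
Lemma~\ref{lem:sep} gives a pair $j\prec i$ which no member of $\cZ$ separates.
Then $x-\varepsilon(1_j-1_i)\in\cC(0)$ for small $\varepsilon>0$. By
extremality, $x$ is a positive multiple of $1_j-1_i$.

Conversely, let $j\prec i$ and $1_j-1_i=y+z$ with $y,z\in\cC(0)$. List the
players in an order compatible with $\leq$, beginning with the downset
$({\downarrow}i)\setminus\{i,j\}$, then $j$, then $i$. All initial segments of
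this list are feasible. By \eqref{eq:ray}, $y$ has sum zero on each of them,
except possibly the one ending with $j$. So $y$ is a nonnegative multiple of
$1_j-1_i$.
\end{proof}

Thus ``$S$ separates $j\prec i$'' means, in the language of \cite{gra11}, that
the equality for $S$ kills the extremal ray $1_j-1_i$. In that language,
Theorem~\ref{th:main} says that {\sc Algo 1} kills all extremal rays, with the
least number of equalities and the smallest set at each step.

\subsection{The restricted Weber set}
A maximal chain of $\cO(N)$ has the form
$\emptyset=S_0\subset\cdots\subset S_n=N$, with $S_k=S_{k-1}\cup\sigma(k)$ for a
permutation $\sigma$. Its \emph{marginal vector} is the unique $x$ such that
$x(S_k)=v(S_k)$ for all $k$. For a nested collection $\cN$, the
\emph{restricted Weber set} $\cW_\cN(v)$ is the convex hull of the marginal
vectors of the maximal chains containing $\cN$. The game $v$ is \emph{convex} if
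$v(S\cup T)+v(S\cap T)\geq v(S)+v(T)$ for all $S,T\in\cF$.

The next statement combines Theorems 4 and 5 of \cite{gra11}.

\begin{theorem}[Grabisch]\label{th:weber}
Let $\cN$ be a nested normal collection and $v$ a game on $\cO(N)$. Then
$\cC_\cN(v)\subseteq\cW_\cN(v)$, with equality if $v$ is convex.
\end{theorem}
\begin{proof}
Let $\cK$ be a chain in $\cF$ containing $\cN\cup\{\emptyset,N\}$. Call
$S\in\cF\setminus\cK$ \emph{insertable} if $\cK\cup\{S\}$ is a chain, and put
\[
P(\cK):=\{x\in\bR^N\mid x(S)=v(S)\text{ for }S\in\cK,\
x(S)\geq v(S)\text{ for $S$ insertable}\}.
\]
Since $\cC_\cN(v)\subseteq P(\cN\cup\{\emptyset,N\})$, it suffices to prove
$P(\cK)\subseteq\cW_\cN(v)$. We use downward induction on $|\cK|$. If
$|\cK|=n+1$, the only point of $P(\cK)$ is the marginal vector of $\cK$.

Otherwise, there are consecutive members $A\subset B$ of $\cK$ and distinct
players $i,j\in B\setminus A$. Every member of $\cN$ which misses $i$ is
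contained in $A$. By Lemma~\ref{lem:sep}, $A$ therefore contains all players
covered by $i$. So $A\cup i$ is feasible, hence insertable, and the same holds
for $A\cup j$.

Let $x\in P(\cK)$, and consider the line $x+t(1_i-1_j)$, $t\in\bR$. The
equalities of $P(\cK)$ hold on the whole line. The inequality for $A\cup i$
bounds $t$ from below, and the one for $A\cup j$ bounds it from above. Hence the
line meets $P(\cK)$ in a closed segment containing $x$, possibly a single point.
At each end of the segment, the inequality of some insertable $S$ is an
equality. That end lies in $P(\cK\cup\{S\})$, and so in $\cW_\cN(v)$ by
induction. As $\cW_\cN(v)$ is convex, it contains $x$.

For the reverse inclusion we use the classical argument of Shapley \cite{sha71}.
Let $v$ be convex, let $x$ be the marginal vector of a maximal chain containing
$\cN$, and let $S\in\cF$. If $\sigma(k)\in S$, convexity applied to $S\cap S_k$
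and $S_{k-1}$ gives
\[
x_{\sigma(k)}=v(S_k)-v(S_{k-1})\geq v(S\cap S_k)-v(S\cap S_{k-1}).
\]
If $\sigma(k)\notin S$, the last difference is zero. Summing gives
$x(S)\geq v(S)$. Equality holds on the chain, so $x\in\cC_\cN(v)$. Since
$\cC_\cN(v)$ is convex, it contains $\cW_\cN(v)$.
\end{proof}

\section{Case of regular set systems}\label{sec:reg}
A set system is \emph{regular} if each of its maximal chains has length $n$.
Theorem~7 and Corollary~1 of \cite{gra11} assert that, for such systems, every
extremal ray of $\cC(0)$ is spanned by a vector $1_j-1_i$, and that closing
$\cF$ under union and intersection does not change $\cC(0)$. We offer no proof
of these assertions, because they fail as stated. The results of \cite{gra11}
reproved above do not depend on them.

\begin{example}
Take $n=6$, and let $\cF$ consist of $\emptyset$, $N$ and the two chains
\[
5\subset15\subset125\subset1235\subset12345,\qquad
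6\subset16\subset146\subset1346\subset12346.
\]
The sets of the first chain contain $5$ but not $6$, and those of the second
contain $6$ but not $5$. So $\cF$ has just two maximal chains and is regular.
The cone $\cC(0)$ contains no line, since a vector with sum zero on every set of
a maximal chain is zero. It is therefore generated by its extremal rays.

The vector $x=(1,-1,1,-1,0,0)$ has sums $0,1,0,1,0$ along both displayed chains,
and $x(N)=0$. Thus $x\in\cC(0)$. However, $x(125\cup146)=-1$, so closing $\cF$
under union changes the cone. Moreover, a vector $1_j-1_i$ with nonnegative sum
on two sets has nonnegative sum on their union. Hence $x$ is not a nonnegative
combination of vectors of this form lying in $\cC(0)$, and some extremal ray has
a different form.
\end{example}

\end{document}
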